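# Associative Markov products for tail dependence functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the generalized Markov product induced by a 2-copula $C$ is associative on the bivariate tail dependence functions if and only if $C$ is the product copula or the lower Fréchet–Hoeffding bound. For every other $C$, some iterate of a single strict, piecewise linear tail dependence function already depends on the bracketing. On the functions $\min\{ax,by\}$, associativity characterizes the Clayton copulas together with the upper Fréchet–Hoeffding bound. We also prove that, in every dimension, the extreme-value copulas with prescribed consecutive bivariate margins have a least element. Finally, we weaken associativity to power-associativity in the known classifications for products of copulas and for sums of dependent random variables.

## 1. Introduction

Extreme events are often observed along a chain, such as water levels at successive gauges of a river or losses on successive days. The extremal dependence of two neighbours with copula $K$ is recorded by the tail dependence function
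$$\Lambda(x,y)=\lim_{s\searrow0}\frac{K(sx,sy)}{s}.$$
A model for the chain needs a rule that turns the functions of neighbouring pairs into those of distant pairs. If the same rule is to apply at every intermediate site, it must be associative.

For copulas, the standard rule is the Markov product of Darsow et al. (1992), under which the outer variables are conditionally independent given the middle one. Durante et al. (2007b) allowed an arbitrary conditional copula $C$. Their product is associative only for the product copula $\Pi$. Frank (1975) had solved the corresponding problem for sums of random variables with a fixed copula. Tails of such conditional constructions were studied by Joe et al. (2010), and Siburg and Strothmann (2021) defined a product $*_C$ directly on tail dependence functions. Their definition covers every $C$, but their results on associativity, iterates and operators concern $C=\Pi$.

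We ask for which $C$ the product $*_C$ is associative, and for which $C$ the iterates $\Lambda*_C\dots*_C\Lambda$ make sense without brackets. Both questions have the same answer, and it differs from the one for copulas: $C$ must be $\Pi$ or the lower Fréchet–Hoeffding bound $C^-$. Sufficiency is essentially known, since the product for $C^-$ turns out to be the semigroup of call price functions of Tehranchi (2020). Our main result is the necessity, which we prove without any regularity assumption on $C$. The idea is that the two outermost kinks of a piecewise linear function evolve autonomously under iteration, and each forces a reflection of $C$ to be of Clayton type. We also show that $C^-$ yields a single model attaining all lower tail dependence bounds along a chain, and that the classifications of Durante et al. and of Frank hold under power-associativity alone.

Section 2 fixes the notation. Section 3 treats the product induced by $C^-$. Section 4 characterizes the Clayton copulas, and Section 5 derives the main theorem from this. Section 6 returns to copulas and distribution functions.

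## 2. Notation and preliminaries

We write $\mathbb R_+=[0,\infty)$, and monotonicity is meant in the weak sense. The set of 2-copulas is $\mathcal C_2$, with least element $C^-$ and greatest element $C^+$. A copula $K\in\mathcal C_2$ has measure $V_K$, transpose $K^T(u,v)=K(v,u)$ and survival copula $\widehat K(u,v)=u+v-1+K(1-u,1-v)$.

The set $\mathcal M_2$ of bivariate tail dependence functions consists of the 2-increasing functions on $\mathbb R_+^2$ that are homogeneous of order one and lie between $0$ and $\Lambda^+(x,y)=\min\{x,y\}$. They are concave and 1-Lipschitz in each variable (Jaworski, 2006). A function $\Lambda\in\mathcal M_2$ is *strict* if $\Lambda(x,\infty)=x$ and $\Lambda(\infty,y)=y$.

**Definition 2.1.** For $C\in\mathcal C_2$, the *$C$-lifting* of $\Lambda_1,\Lambda_2\in\mathcal M_2$ is
$$(\Lambda_1\star_C\Lambda_2)(x,s,y)=\int_0^sC\big(\partial_2\Lambda_1(x,t),\partial_1\Lambda_2(t,y)\big)\,dt,$$
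and their *Markov product induced by $C$* is $(\Lambda_1*_C\Lambda_2)(x,y)=(\Lambda_1\star_C\Lambda_2)(x,\infty,y)$.

In the notation of Siburg and Strothmann (2021), this product is $\phi_C(\Lambda_1^T,\Lambda_2)$. We take from their paper that it belongs to $\mathcal M_2$ and that $*_\Pi$ is associative. The definition gives
$$(\Lambda_1*_C\Lambda_2)^T=\Lambda_2^T*_{C^T}\Lambda_1^T.\tag{1}$$

**Definition 2.2.** A binary operation $*$ is *power-associative on a set $S$* if, for every $z\in S$ and every $n$, all bracketings of the $n$-fold product $z*\dots*z$ agree. The set $S$ need not be closed under $*$.

Equivalently, for each $z\in S$ there is a sequence with $z_1=z$ and $z_{m+n}=z_m*z_n$ for all $m,n\ge1$. The next notion gives this a probabilistic meaning.

**Definition 2.3.** The copula of $(U_0,\dots,U_n)$ is a *$C$-chain* if all its margins have tail dependence functions $\Lambda_I$, $I\subset\{0,\dots,n\}$, and $\Lambda_{ijk}=\Lambda_{ij}\star_C\Lambda_{jk}$ for all $i<j<k$. The functions $\Lambda_{i-1,i}$ are its *links*.

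Thus, in the tail limit, $C$ is a conditional copula of any two variables given one variable between them.

We construct chains from extreme-value copulas (de Haan, 1984; Gudendorf and Segers, 2010). These are exactly the functions
$$E(\mathbf u)=\exp\big(-\ell(-\log u_0,\dots,-\log u_n)\big),\qquad \ell(\mathbf w)=\int\max_iw_if_i,$$
where $f_0,\dots,f_n$ are probability densities on a common measure space. The margins of the survival copula of $E$ have the tail dependence functions
$$\Lambda_I(\mathbf w)=\int\min_{i\in I}w_if_i=\sum_{\emptyset\ne J\subset I}(-1)^{|J|+1}\ell(\mathbf w\mathbf 1_J).\tag{2}$$
The extreme-value copulas of a given dimension form a compact set under uniform convergence. The values of $\ell$ and $\Lambda_I$ depend continuously on $E$.

For $a,b\in(0,1]$, we call $T_{a,b}(x,y)=\min\{ax,by\}$ a *tent* with *ratio* $r=a/b$. The tents and the zero function form the set $\mathcal M^+$. A strict finite sum of tents is called *polygonal*. We always write it as
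$$\Lambda=\sum_{i=1}^kT_{a_i,b_i},\qquad r_1<\dots<r_k,\qquad \sum_ia_i=\sum_ib_i=1.$$
The summands are unique, because $\partial_2\Lambda(1,\cdot)$ drops by $b_i$ at $r_i$. We split $[0,1]$ from left to right into intervals $A_1,\dots,A_k$ of lengths $a_i$, and likewise into intervals $B_1,\dots,B_k$ of lengths $b_i$. Primes refer to a second function.

**Lemma 2.4.** *Let $C\in\mathcal C_2$, and let $D(u,v)=v-C(1-u,v)$ be its reflection. Tents multiply according to*
$$(T_{a,b}*_CT_{a',b'})(x,y)=C(b,a')\min\{rx,y/r'\}.\tag{3}$$
*The product of two polygonal functions is polygonal and equals*
$$(\Lambda*_C\Lambda')(x,y)=\sum_{i,j}V_D(B_i\times A'_j)\min\{r_ix,y/r'_j\}.\tag{4}$$

*Proof.* Almost everywhere, $\partial_2T_{a,b}(x,t)=b\,\mathbf 1\{t<rx\}$ and $\partial_1T_{a',b'}(t,y)=a'\,\mathbf 1\{t<y/r'\}$. This gives (3).

For (4), put $u=\partial_2\Lambda(x,t)$ and $v=\partial_1\Lambda'(t,y)$. The $B_i$ with $t<r_ix$ fill $[1-u,1]$, and the $A'_j$ with $t<y/r'_j$ fill $[0,v]$. Hence
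$$C(u,v)=V_D([1-u,1]\times[0,v])=\sum_{i,j}V_D(B_i\times A'_j)\,\mathbf 1\{t<r_ix,\ t<y/r'_j\},$$
and we integrate over $t$. As $D$ has uniform margins, the coefficients of $x$ in (4) sum to one, and so do those of $y$. ∎

## 3. The lower Markov product

We abbreviate $*_{C^-}$ by $*_-$. The substitution $c(\kappa)=1-\Lambda(1,\kappa)$ turns formula (5) below into the product of call price functions of Tehranchi (2020). He proved its associativity and its relation to countermonotonicity. We include the short argument.

**Proposition 3.1.** *For $\Lambda_1,\Lambda_2\in\mathcal M_2$,*
$$(\Lambda_1*_-\Lambda_2)(x,y)=\max_{t\ge0}\big[\Lambda_1(x,t)+\Lambda_2(t,y)-t\big].\tag{5}$$
*The $C^-$-lifting at $(x,s,y)$ is the same maximum over $t\in[0,s]$. The product $*_-$ is associative and jointly continuous under pointwise convergence.*

*Proof.* The bracket is concave in $t$ and vanishes at $0$. The integrand in Definition 2.1 is the positive part of its derivative, which proves both formulas. Either bracketing of a triple product therefore equals
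$$\max_{s,t\ge0}\big[\Lambda_1(x,s)+\Lambda_2(s,t)+\Lambda_3(t,y)-s-t\big].$$
Finally, only $t\le x+y$ matters in (5), and pointwise convergence in $\mathcal M_2$ is locally uniform. ∎

For three variables, it is classical that conditional countermonotonicity gives the lower Fréchet bound; see Durante et al. (2007a). For tail dependence functions, this extends to chains of any length. Given $\Lambda_1,\dots,\Lambda_n\in\mathcal M_2$ and $I\subset\{0,\dots,n\}$ with $p=\min I<q=\max I$, put
$$H_{pq}(\mathbf t)=\sum_{i=p+1}^q\Lambda_i(t_{i-1},t_i)-\sum_{i=p+1}^{q-1}t_i,\qquad L_I(\mathbf w)=\sup\{H_{pq}(\mathbf t)\mid \mathbf t\ge0,\ t_i\le w_i\text{ for }i\in I\}.$$

**Theorem 3.2.** *Let $\Lambda_1,\dots,\Lambda_n\in\mathcal M_2$.*

1. *If the consecutive bivariate margins of an $(n+1)$-copula $K$ have the tail dependence functions $\Lambda_1,\dots,\Lambda_n$, then each margin $K_I$ with $|I|\ge2$ satisfies $\liminf_{s\searrow0}K_I(s\mathbf w)/s\ge L_I(\mathbf w)$.*
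2. *There is an extreme-value copula $E^-$ whose survival copula has $\Lambda_I=L_I$ for all these $I$. This survival copula is a $C^-$-chain with links $\Lambda_1,\dots,\Lambda_n$.*
3. *Every extreme-value copula $E$ with the same consecutive bivariate margins as $E^-$ satisfies $E\ge E^-$.*

The inequalities are of the type introduced by Hunter (1976). To attain all of them at once, we compose concave maps to obtain densities with monotone likelihood ratios. This device comes from the comparison of experiments; compare Torgersen (1991), Tehranchi (2020) and Dong et al. (2022). For prescribed extremal coefficients instead of margins, least elements are studied in Section 5.3 of *Hüsler–Reiss meet Black–Scholes* (2027).

*Proof.* 1. Let $\mathbf U\sim K$, let $\mathbf t$ be admissible for $L_I(\mathbf w)$, and put $\Omega_i=\{U_i\le st_i\}$. Then
$$K_I(s\mathbf w)\ge\mathbb P\Big(\bigcap_{i=p}^q\Omega_i\Big)\ge\mathbb P(\Omega_p\cap\Omega_{p+1})-\sum_{i=p+1}^{q-1}\mathbb P(\Omega_i\setminus\Omega_{i+1})=sH_{pq}(\mathbf t)+o(s).$$

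2. Suppose first that all links are polygonal. For the link $\Lambda_i=\sum_jT_{a_j,b_j}$, let $g_i$ be the concave increasing bijection of $[0,1]$ with slope $b_j/a_j$ on $A_j$. Put $F_0=\mathrm{id}$ and $F_i=g_i\circ F_{i-1}$, and let $f_i$ be the right derivative of $F_i$ on $[0,1)$. The $f_i$ are positive step densities, $f_j/f_i$ is decreasing for $i<j$, and
$$\int_0^1\min\{xf_{i-1},yf_i\}=\int_0^1\min\{x,yg_i'\}=\Lambda_i(x,y).$$
Let $E^-$ be the associated extreme-value copula. Part 1 gives $\Lambda_I\ge L_I\ge0$.

For the reverse inequality, we may assume that all $w_i>0$. Put
$$h=\min_{i\in I}w_if_i,\qquad t_j=\max_z\frac{h(z)}{f_j(z)},\qquad c_j=t_jf_j\qquad(p\le j\le q).$$
Then $t_i\le w_i$ for $i\in I$, $\min_jc_j=h$, and each $c_j$ touches $h$ at some point $z_j$. Let $i<j<k$. At $z_j$ we have $c_j\le c_i$ and $c_j\le c_k$. By the monotonicity of the ratios, the first inequality persists for $z\ge z_j$ and the second for $z\le z_j$. Hence $c_j\le\max\{c_i,c_k\}$ everywhere, so each sequence $c_p(z),\dots,c_q(z)$ first decreases and then increases. For such a sequence,
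$$\min_jc_j=\sum_{j=p+1}^q\min\{c_{j-1},c_j\}-\sum_{j=p+1}^{q-1}c_j.$$
Integration and (2) give $\Lambda_I(\mathbf w)=H_{pq}(\mathbf t)\le L_I(\mathbf w)$.

Next, polygonal functions are dense in $\mathcal M_2$. Indeed, for $\lambda(s)=\Lambda(s,1-s)$ and $k\ge2$, take the least concave majorant of the points $(j/k,\lambda(j/k))$, $0\le j\le k$, together with $(1/k,1/k)$ and $(1-1/k,1/k)$. It lies between the linear interpolant of $\lambda$ and $\min\{s,1-s,\lambda(s)+1/k\}$, and its homogeneous extension is polygonal.

In the definition of $L_I$, maximize first over the $t_i$ with $i\notin I$. By (5), this replaces the links between neighbouring elements of $I$ by their $*_-$-product and leaves a maximum over a compact box. Thus $L_I(\mathbf w)$ is continuous in the links. For general links, we obtain $E^-$ as a subsequential limit of the copulas constructed above. The same maximization shows that $L_{pq}=\Lambda_{p+1}*_-\dots*_-\Lambda_q$ and $L_{pjq}=L_{pj}\star_{C^-}L_{jq}$, which is the chain property.

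3. Nonnegative numbers satisfy
$$\max_jc_j\le c_0+\sum_{j=1}^n(c_j-c_{j-1})_+=\sum_{j=0}^nc_j-\sum_{j=1}^n\min\{c_{j-1},c_j\},$$
with equality if they first increase and then decrease. So the function $\ell$ of $E$ satisfies, for all $\mathbf t\ge\mathbf w$,
$$\ell(\mathbf w)\le\ell(\mathbf t)\le G(\mathbf t):=\sum_{j=0}^nt_j-\sum_{j=1}^n\Lambda_j(t_{j-1},t_j).$$
It suffices to find, for $\mathbf w\ne0$, some $\mathbf t\ge\mathbf w$ with $\ell^-(\mathbf w)=G(\mathbf t)$, where $\ell^-$ belongs to $E^-$.

For polygonal links, take $h=\max_iw_if_i$, $t_j=\min_zh(z)/f_j(z)$ and $c_j=t_jf_j$. Then $\max_jc_j=h$, and the touching argument now gives $c_j\ge\min\{c_i,c_k\}$ for $i<j<k$. Hence $\ell^-(\mathbf w)=G(\mathbf t)$. Since $w_j\le t_j\le\int h\le\sum_iw_i$, the existence of such a $\mathbf t$ passes to the limit. ∎

**Example.** Let $\varphi$ be the standard normal density. The Hüsler–Reiss functions $\Lambda_a(x,y)=\int\min\{x\varphi(z),y\varphi(z+a)\}\,dz$, $a\ge0$, satisfy
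$$\Lambda_a*_\Pi\Lambda_b=\Lambda_{\sqrt{a^2+b^2}},\qquad\Lambda_a*_-\Lambda_b=\Lambda_{a+b}.$$
The first identity adds the variances of independent normal variables, and the second is the Black–Scholes identity of Tehranchi (2020).

## 4. A characterization of Clayton copulas

By (3), the set $\mathcal M^+$ is closed under every Markov product. On the tents of ratio one, $*_K$ is just the binary operation $K$ on $[0,1]$, so we begin with this operation. The following lemma uses the classical construction of one-parameter semigroups from successive square roots (compare Mostert and Shields, 1957).

**Lemma 4.1.** *Suppose $K\in\mathcal C_2$ is power-associative on $[0,1]$. For every component $(c,d)$ of $\{u\mid K(u,u)<u\}$, there is a continuous, convex and decreasing function $\psi$ on $\mathbb R_+$ with $\psi(0)=d$, $\psi(\infty)=c$ and*
$$K(\psi(s),\psi(t))=\psi(s+t).\tag{6}$$
*Outside the squares $(c,d)^2$, we have $K=C^+$. In particular, $K$ is associative.*

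*Proof.* If $K(e,e)=e$, then $V_K$ vanishes on $[0,e]\times[e,1]$ and on its mirror image. Hence
$$K(u,v)=K(v,u)=u\qquad\text{for }u\le e\le v.\tag{7}$$
This shows that $K=C^+$ outside the squares and that $[c,d]$ is closed under $K$.

Choose $u_0\in(c,d)$ and, by continuity, $u_{k+1}\in(u_k,d)$ with $K(u_{k+1},u_{k+1})=u_k$. The limit of the $u_k$ is idempotent, so it is $d$. Let $\psi(n2^{-k})$ be the $n$-th power of $u_k$. By power-associativity, $\psi$ is well defined on the positive dyadic numbers and satisfies (6) there. It is decreasing, $\psi(0+)=d$, and
$$0\le\psi(s)-\psi(s+t)=K(\psi(s),d)-K(\psi(s),\psi(t))\le d-\psi(t).$$
Thus $\psi$ extends continuously to $\mathbb R_+$, and (6) persists. The limit $\psi(\infty)$ is idempotent, so it is $c$. Finally, $\psi(s)-2\psi(s+t)+\psi(s+2t)$ is the $V_K$-measure of $[\psi(s+t),\psi(s)]\times[\psi(t),d]$. Hence $\psi$ is convex. Associativity follows from (6) and (7). ∎

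By convexity, $\psi$ is strictly decreasing as long as $\psi>c$.

For $\theta\in[-1,\infty)$, let $C_\theta(u,v)=(u^{-\theta}+v^{-\theta}-1)_+^{-1/\theta}$ be the Clayton copula, with $C_0=\Pi$. For $d\in[0,1]$, let $C_{\theta,d}$ equal $d\,C_\theta(u/d,v/d)$ on $(0,d)^2$ and $C^+$ elsewhere. Thus $C_{\theta,1}=C_\theta$ and $C_{\theta,0}=C^+$.

**Theorem 4.2.** *For $K\in\mathcal C_2$, the following are equivalent.*

1. *The product $*_K$ is power-associative on $\mathcal M^+$.*
2. *The product $*_K$ is power-associative on $\{T_{a,b}\mid0<a<b<1\}$.*
3. *$K=C_{\theta,d}$ for some $\theta\in[-1,\infty)$ and $d\in[0,1]$.*

*Moreover, $*_K$ is associative on $\mathcal M^+$ if and only if $K$ is a Clayton copula or $C^+$.*

*Proof.* Clearly, 1 implies 2. Assume 2. By (3), every bracketing of $n$ factors $T_{rb,b}$ has the form $b_n\min\{r^nx,y\}$ with $b_n\in[0,1]$. The coefficient is computed along the bracketing from
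$$b_1=b,\qquad r^nb_{m+n}=K(b_m,r^nb_n).\tag{8}$$
For each bracketing, it is continuous in $(r,b)\in(0,1]\times[0,1]$. Hence, for every such pair, one sequence satisfies (8) for all $m,n\ge1$. Taking $r=1$, we see that Lemma 4.1 applies. If there is no component, then $K=C^+$. Otherwise, fix a component $(c,d)$ and its function $\psi$.

*Step 1: $c=0$.* Suppose $c>0$, and choose $b\in(c,d)$ with $K(b,b)>c$. The increasing continuous function $r\mapsto K(b,rb)$ equals $c$ at $r=c/b$. Let $r_0<1$ be the last point at which it equals $c$. For $r<1$ slightly larger than $r_0$,
$$rK(b,rb)\le c<K(b,rb)<rb,$$
where the last inequality follows from (6). Since $rb_2=K(b,rb)$, we obtain $r^2b_2\le c<b_2<b$.

We now compute $b_3$ in two ways. For $(m,n)=(1,2)$, equations (8) and (7) give $r^2b_3=K(b,r^2b_2)=r^2b_2$. For $(m,n)=(2,1)$, equation (6) and the strict monotonicity of $\psi$ give
$$rb_3=K(b_2,rb)<K(b,rb)=rb_2.$$
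This is a contradiction. So $(0,d)$ is the only component.

*Step 2: expansion at $r=1$.* Let $[0,\omega)$ be the interval on which $\psi>0$. Let $N\subset(0,\omega)$ be the countable set on which the convex function $\psi$ is not differentiable. The function
$$\kappa=-\psi/\psi'$$
is positive and continuous on $(0,\omega)\setminus N$. Choose $x_0>0$ such that no rational multiple of $x_0$ lies in $N$, and let $x\in(0,\omega)$ be a rational multiple of $x_0$. We apply (8) with $b=\psi(x)$ and $r=e^{-\varepsilon}$, where $\varepsilon\searrow0$.

For $z\in(0,\omega)\setminus N$, write $u\sim(z,\gamma)$ if $u=\psi(z+\gamma\varepsilon+o(\varepsilon))$. This relation determines $\gamma$. The function $\log\psi$ has the nonzero derivative $-1/\kappa(z)$ at $z$, so its inverse is differentiable at the corresponding point. Therefore
$$u\sim(z,\gamma)\quad\Longrightarrow\quad r^ku\sim(z,\gamma+k\kappa(z))\qquad(k\in\mathbb Z).$$
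Put $\kappa_n=\kappa(nx)$. By (6), (8) and induction, $b_n\sim(nx,\gamma_n)$ for some $\gamma_n$ whenever $nx<\omega$, and
$$\gamma_{m+n}=\gamma_m+\gamma_n+n(\kappa_n-\kappa_{m+n})\qquad\text{if }(m+n)x<\omega.$$
Comparing the splittings $(1,n)$ and $(n,1)$ gives $n(\kappa_n-\kappa_{n+1})=\kappa_1-\kappa_{n+1}$. For $n\ge2$, this reads
$$\frac{\kappa_{n+1}-\kappa_1}{n}=\frac{\kappa_n-\kappa_1}{n-1}.$$
Thus $\kappa$ is affine on $\{x,2x,\dots\}\cap(0,\omega)$.

*Step 3: identification of $\psi$.* For $x=x_0/k!$, these sets increase with $k$ and have a dense union. Hence $\kappa(s)=\sigma+\theta s$ on all of $(0,\omega)\setminus N$. The function $\log\psi$ is locally Lipschitz on $(0,\omega)$, with derivative $-1/(\sigma+\theta s)$ almost everywhere. It is bounded near $0$, so $\sigma>0$. Replacing $\psi(s)$ by $\psi(\sigma s)$, integrating, and using $\psi(\omega-)=0$, we find
$$\psi(s)=d\,(1+\theta s)_+^{-1/\theta},$$
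read as $de^{-s}$ for $\theta=0$. Convexity forces $\theta\ge-1$. This proves 3.

We turn to associativity. By (3), the two bracketings of three tents $T_{a_i,b_i}$ agree if and only if
$$r_2K\big(K(b_1,a_2)/r_2,\,a_3\big)=K\big(b_1,\,r_2K(b_2,a_3)\big).\tag{9}$$
This is immediate for $\Pi$ and $C^+$. For $K=C_\theta$ with $\theta\ne0$, both sides equal
$$\big(b_1^{-\theta}+a_2^{-\theta}-1+r_2^{-\theta}(a_3^{-\theta}-1)\big)_+^{-1/\theta}.$$
This includes the case in which $\theta<0$ and an inner value of $K$ vanishes, since the expression in parentheses is then nonpositive.

Conversely, associativity implies $K=C_{\theta,d}$ by the first part. If $d>0$, take $b_1=du$, $a_2=d$, $b_2=1$ and $a_3=v$ in (9). This gives $dK(u,v)=K(du,dv)=d\,C_\theta(u,v)$, so $K=C_\theta$.

It remains to show that 3 implies 1. By (1) and the symmetry of $C_{\theta,d}$, it suffices to solve (8) for $r\le1$. If $b\ge d$, the constant sequence $b_n=b$ is a solution. If $b<d$, take the solution for $C_\theta$ and $(r,b/d)$, which exists by associativity, and multiply it by $d$. ∎

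**Remark 4.3.** For $b_2=1$, equation (9) expresses an invariance under truncation. Such invariances are known to lead to Clayton copulas (Oakes, 2005; Durante and Jaworski, 2012). Under power-associativity, the free variables of (9) are not available, and Step 2 takes their place.

## 5. Associativity of the Markov product

The product of two tents is governed by $C$, whereas the outermost summands in (4) are governed by the two reflections of $C$. We can therefore apply Theorem 4.2 twice.

**Lemma 5.1.** *If $*_C$ is power-associative on the polygonal functions with two summands, then $C\in\{C^-,\Pi,C^+\}$.*

*Proof.* Let $D$ be as in Lemma 2.4. For $0<a<b<1$, consider
$$\Lambda=T_{a,b}+T_{1-a,1-b},$$
whose ratios are $r=a/b$ and $R=(1-a)/(1-b)$. By (4), every bracketing of $n$ factors $\Lambda$ is polygonal, with all ratios in $[r^n,R^n]$. Call its summand of ratio $r^n$ the *bottom* and its summand of ratio $R^n$ the *top*. An absent summand counts as zero.

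Multiply a bracketing of $m$ factors by one of $n$ factors. A term of (4) has ratio $r^{m+n}$ only if $r_i=r^m$ and $r'_j=r^n$. In that case $i=j=1$, and the weight is $V_D(B_1\times A'_1)=D(b_1,a'_1)$. By (3), the bottom of the product is the $*_D$-product of the two bottoms. This also holds if one of them is zero. Likewise, the last intervals give the weight $\widehat D(b_k,a'_l)$, so the tops multiply according to $*_{\widehat D}$.

The summands of a polygonal function are unique. Consequently, $D$ satisfies condition 2 of Theorem 4.2, and by (1) so does $\widehat D^{\,T}$. As the resulting copulas are symmetric,
$$D=C_{\theta,d}\qquad\text{and}\qquad\widehat D=C_{\theta',d'}.$$
The set $\{u\mid\widehat D(u,u)<u\}$ equals both $(1-d,1)$ and $(0,d')$. So either $D=C^+$ or $d=d'=1$.

In the second case, $C_\theta=\widehat C_{\theta'}$. Near $(1,1)$, the copula $C_{\theta'}$ has a continuous density, whose value at that point is $1+\theta'$. Hence
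$$\lim_{u\searrow0}\frac{C_\theta(u,u)}{u^2}=1+\theta'.$$
The left side is infinite for $\theta>0$ and zero for $\theta<0$. Thus $\theta=0$ or $\theta'=-1$, that is, $D=\Pi$ or $D=C^-$. Finally, $D=C^+,\Pi,C^-$ correspond to $C=C^-,\Pi,C^+$. ∎

A third summand eliminates $C^+$.

**Example.** Let $C=C^+$ and
$$\Lambda=T_{1/6,\,1/3}+T_{1/3,\,1/3}+T_{1/2,\,1/3},$$
with ratios $\frac12,1,\frac32$. The weights in (4) are the lengths of the sets $B_i\cap(1-A'_j)$. For the square of $\Lambda$, the nonzero weights are $\frac13$ at $(i,j)=(1,3)$ and $\frac16$ at $(2,3)$, $(2,2)$, $(3,2)$ and $(3,1)$. Therefore
$$\Gamma:=\Lambda*_{C^+}\Lambda=T_{5/12,\,5/9}+T_{1/6,\,1/6}+T_{5/12,\,5/18},$$
with ratios $\frac34,1,\frac32$. In either cube, the ratio $\frac98$ arises only from the first summand of $\Gamma$ and the last summand of $\Lambda$. In $\Gamma*_{C^+}\Lambda$, the weight is $\frac12$ and the summand is $T_{3/8,\,1/3}$. In $\Lambda*_{C^+}\Gamma$, the weight is $\frac13$ and the summand is $T_{1/2,\,4/9}$. So the two cubes differ.

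We can now prove the main result.

**Theorem 5.2.** *For $C\in\mathcal C_2$, the following are equivalent.*

1. *$C=\Pi$ or $C=C^-$.*
2. *The product $*_C$ is associative on $\mathcal M_2$.*
3. *The product $*_C$ is power-associative on the polygonal functions with at most three summands.*
4. *For every strict $\Lambda\in\mathcal M_2$ and every $n$, there is a $C$-chain whose $n$ links all equal $\Lambda$.*

*Proof.* Statement 1 implies 2 by the associativity of $*_\Pi$ and Proposition 3.1. Clearly, 2 implies 3. Statement 3 implies 1 by Lemma 5.1 and the preceding example.

We show that 1 implies 4. For $C^-$, this is part of Theorem 3.2. For $\Pi$, we use the familiar tail chain (Smith, 1992). By strictness, $\partial_1\Lambda(\cdot,1)$ is the survival function of a random variable $R>0$ with mean one, and $\Lambda(x,y)=\mathbb E\min\{x,yR\}$. Take independent copies $R_i$, and use $f_0=1$ and $f_i=R_1\cdots R_i$ in (2). For $i<j<k$ and $Y=f_k/f_j$, independence gives
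$$\Lambda_{ijk}(x,s,y)=\mathbb E\,\Lambda_{ij}(x,\min\{s,yY\})=\int_0^s\partial_2\Lambda_{ij}(x,t)\,\mathbb P(yY>t)\,dt.$$
Since $\mathbb P(yY>t)=\partial_1\Lambda_{jk}(t,y)$, this is a $\Pi$-chain.

Finally, assume 4, and take a $C$-chain whose links all equal a polygonal function $\Lambda$. For $i<j<k$, inclusion of the underlying events gives
$$0\le\Lambda_{ik}(x,y)-\Lambda_{ijk}(x,s,y)\le x-\Lambda_{ij}(x,s).$$
If $\Lambda_{ij}$ is strict, letting $s\to\infty$ yields $\Lambda_{ik}=\Lambda_{ij}*_C\Lambda_{jk}$. By Lemma 2.4 and induction on $k-i$, the function $\Lambda_{ik}$ is polygonal and equals every bracketing of $k-i$ factors $\Lambda$. This proves 3. ∎

**Remark 5.3.** The proof gives no bound on the number of factors at which two bracketings first differ. We do not know whether three factors always suffice when $\Lambda$ ranges over $\mathcal M_2$.

## 6. Copulas and distribution functions

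On $\mathcal C_2$, the product $*_C$ is defined as in Definition 2.1, with integration over $[0,1]$. Every polygonal function coincides with a copula near the origin. This lets us strengthen the result of Durante et al. (2007b).

**Corollary 6.1.** *The product $*_C$ is power-associative on $\mathcal C_2$ if and only if $C=\Pi$.*

*Proof.* The product $*_\Pi$ is associative (Darsow et al., 1992). Conversely, let $*_C$ be power-associative on $\mathcal C_2$, and let $\Lambda\ne\Lambda^+$ be polygonal. Then
$$K(u,v)=\Lambda(u,v)+\frac{(u-\Lambda(u,1))(v-\Lambda(1,v))}{1-\Lambda(1,1)}$$
is a copula. It equals $\Lambda$ near the origin, since $\Lambda(u,1)=u$ for small $u$.

Suppose copulas $K_1,K_2$ agree with polygonal functions $\Lambda_1,\Lambda_2$ on $[0,\delta]^2$. For small $x$, we have $K_1(x,\delta)=\Lambda_1(x,\delta)=x$. So $\partial_2K_1(x,t)$ and $\partial_2\Lambda_1(x,t)$ vanish for $t>\delta$, and $K_1*_CK_2=\Lambda_1*_C\Lambda_2$ near the origin. By induction and homogeneity, all bracketings of $n$ factors $\Lambda$ agree. The same is trivially true for $\Lambda^+$, so Theorem 5.2 gives $C\in\{\Pi,C^-\}$.

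To exclude $C^-$, note that $\Pi*_-\Pi=C^-$ and $C^-*_-\Pi=\Pi$. Hence
$$((\Pi*_-\Pi)*_-\Pi)*_-\Pi=C^-,\qquad(\Pi*_-\Pi)*_-(\Pi*_-\Pi)=C^+.\qquad∎$$

Thus the second associative product is particular to the tail. It comes from the concavity of tail dependence functions, which copulas generally lack.

For distribution functions $F,G$ and $(U,V)\sim K\in\mathcal C_2$, let $F\oplus_KG$ be the distribution of $F^{-1}(U)+G^{-1}(V)$. Frank (1975) proved that $\oplus_K$ is associative if and only if $K$ is an ordinal sum of copies of $\Pi$, where the empty sum is $C^+$.

Following the two outermost atoms strengthens this theorem as well. We use a second result of Frank (1979): if $K$ and $\widehat K$ are both associative, then $K$ is an ordinal sum in which each summand is $\Pi$, $C^-$ or a Frank copula. The latter is given by (6) with
$$\psi(s)=-\alpha^{-1}\log(1-\beta e^{-s}),\qquad\beta=1-e^{-\alpha},\quad\alpha\in\mathbb R\setminus\{0\}.\tag{10}$$

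**Theorem 6.2.** *The operation $\oplus_K$ is power-associative on the finitely supported distributions if and only if $K$ is an ordinal sum of copies of $\Pi$.*

*Proof.* Sufficiency is part of the theorem of Frank (1975). For necessity, consider a distribution with mass $p$ at $0$ and $1-p$ at $1$. In an $n$-fold sum, the mass at $0$ is the corresponding $K$-product of $n$ factors $p$. The mass at $n$ is the corresponding $\widehat K$-product of $n$ factors $1-p$. By Lemma 4.1, both $K$ and $\widehat K$ are associative, so the result of Frank (1979) applies.

Let $K_0$ be a summand of $K$, placed on $[c,d]$, and let $F$ have finite support in $[0,5]$. An $n$-fold $\oplus_K$-sum of $c\delta_{-1}+(d-c)F+(1-d)\delta_6$ equals $c\delta_{-n}+(d-c)F_n+(1-d)\delta_{6n}$. Here $F_n$ is the $\oplus_{K_0}$-sum of $F$ with the same bracketing. Thus $F_n$ does not depend on the bracketing, and we must deduce that $K_0=\Pi$.

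Suppose $K_0=C^-$. Denote a distribution with three equally likely entries by the list of these entries, and take $F=(0,1,5)$. Adding entries in opposite orders gives $F_2=(2,5,5)$, $F_3=(5,6,7)$ and $F_4=(7,7,10)$. But
$$F_4\oplus_{C^-}F=(8,10,12)\ne(9,10,11)=F_2\oplus_{C^-}F_3.$$

Suppose instead that $K_0$ is given by (10). Let $F$ be supported on $\{0,1,2\}$, with $F(0)=\psi(x)$ and $F(1)=\psi(x-\eta)$, where $0<\eta<x$. Then $F_n(0)=\psi(nx)$, and we write $F_n(1)=\psi(nx-\eta_n)$. With $z=(m+n)x$, inclusion–exclusion gives
$$\psi(z-\eta_{m+n})=\psi(z-\eta_m)+\psi(z-\eta_n)-\psi(z).$$
Put $h(s)=\psi''(s)/\psi'(s)=-1/(1-\beta e^{-s})$. By induction and Taylor expansion, $\eta_n=n\eta+\gamma_n\eta^2+O(\eta^3)$ as $\eta\searrow0$, where
$$\gamma_1=0,\qquad\gamma_{m+n}=\gamma_m+\gamma_n+mn\,h((m+n)x).$$
Computing $\gamma_4$ from the splittings $(2,2)$ and $(3,1)$ yields
$$h(2x)-2h(3x)+h(4x)=0\qquad\text{for all }x>0.$$
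As $x\to\infty$, the left side is $-\beta e^{-2x}+O(e^{-3x})$. This contradicts $\beta\ne0$. ∎
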